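# A decentralized mechanism with near-optimal round complexity for general stream processing networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to divide one pool of CPU among the units of a stream processing network so as to maximize the value of its outputs. Liu, Tang, Xia and Zhang treated multiple outputs on trees and proposed heuristics for general graphs. We give a deterministic decentralized mechanism that finds a feasible allocation with at least $1-\varepsilon$ times the optimal value on every connected acyclic network, allowing limited input rates and concave returns. On a synchronous network with $n$ units, depth $h$ and diameter $D$, it takes $O(D\log(n/\varepsilon)+(h/\varepsilon)\log^6(n/\varepsilon))$ rounds, whatever the shrink and expansion factors. Messages have $O(\log(n/\varepsilon))$ bits if the logarithms of the parameters are polynomially bounded. With such messages, $\Omega(D)$ rounds are necessary. So are $\Omega(h/\varepsilon)$ rounds, provided that $h\ge4$, $\varepsilon\le1/50$ and $h/\varepsilon\le\sqrt n/\log n$. We also show that the original tree algorithm can be far from optimal, and we replace it by an exact linear-time algorithm for trees without joins and with linear returns.

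**Keywords** Stream processing · Resource allocation · Distributed algorithm · Round complexity

## 1 Introduction

Applications such as network monitoring pass continuous data through a graph of processing units. A unit may need several input streams in fixed proportions, and it may shrink or expand the data that it forwards. When the units share their computing resources, CPU given to one unit is useful only if all its upstream units receive enough as well. In a large system this balance has to be found through short messages between neighbors.

Liu et al. (2009) formulated the problem as a linear program and solved the single output case. Their main result for multiple outputs (their Theorem 5) states that a backward shrink algorithm is optimal on trees and runs in linear time. For general graphs they gave two distributed heuristics without guarantees. On their random instances with 100 nodes, these attain on average 54% and 59% of the optimum.

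In this paper we remove the restriction to trees. Our mechanism attains a fraction $1-\varepsilon$ of the optimum on any connected acyclic graph in $\tilde O(D+h/\varepsilon)$ synchronous rounds (Theorem 1). Here $D$ is the diameter, $h$ is the depth, and $\tilde O$ hides powers of $\log(n/\varepsilon)$. For messages of logarithmic length we prove lower bounds matching both terms up to such powers, the second when $h\ge4$, $\varepsilon\le1/50$ and $h/\varepsilon\le\sqrt n/\log n$ (Theorem 2). The guarantee is approximate, and at this speed it has to be: exact solution takes $\Omega(\sqrt n/\log n)$ rounds even at depth 4 and logarithmic diameter. We also give a counterexample to the backward shrink algorithm and repair the result for trees without joins.

Gradient and queue-based methods have been developed for processing networks with richer resource models (Xia et al. 2007; Zhao et al. 2010; Huang and Neely 2010). To our knowledge, they come with no round bound that is independent of the rates and polylogarithmic in the network size. Centrally, the problem with a fixed CPU price is dual to generalized flow, which has strongly polynomial algorithms (Olver and Végh 2020; Dadush et al. 2026) and fast interior point algorithms (Jiang et al. 2025). A strongly polynomial algorithm for all linear programs has also been announced (arXiv:2612.15390). These methods use global information.

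The closest decentralized results concern two layers. If rates are unlimited and only the upper layer is charged for CPU, our problem is dual to fractional load balancing on unrelated machines. Bernstein et al. (2026) approximate the latter in $\mathrm{poly}(\log n/\varepsilon)$ rounds. Su and Vu (2019) approximate the special case of densest subgraph in $O(D+\varepsilon^{-4}\log^4n)$ rounds. Diakonikolas and Kornowski (2026) obtain a $1/\varepsilon$ dependence for parallel packing and covering. These results do not directly apply to deep graphs. The flow constraints have mixed signs, and eliminating the intermediate units creates constraints between nodes that are not neighbors. For flows without shrinkage or expansion, Haeupler et al. (2021) give distributed algorithms polynomial in the path length and $1/\varepsilon$, and Mai et al. (2017) give a sequential algorithm with overhead about $h/\varepsilon$.

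Our local solver uses the regularizer of Sherman (2017). Adding this regularizer to the objective to obtain linear convergence is an idea of Jambulapati et al. (2022), and our solver is a variant of theirs that needs no global normalization. Related methods give $\tilde O((D+\sqrt n)/\varepsilon)$ rounds for transshipment (Grunau et al. 2025). Such solvers violate constraints by an additive amount, whereas we need a small relative error on every edge. We therefore optimize over a sequence of boxes, as is done in matrix scaling (Cohen et al. 2017). The key observation is that the penalized objective is submodular. A lattice argument in the manner of Topkis (1978) then shows that shrinking the box loses almost no value.

Section 2 gives the model, and Sect. 3 revisits trees. Section 4 normalizes the static problem, and Sect. 5 solves it for a fixed CPU price. The mechanism and the main theorem are in Sect. 6. Section 7 proves the lower bounds, and Sect. 8 concludes.

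## 2 Model

A stream processing graph is a connected directed acyclic graph of sources, processing nodes and sinks. Each source and each sink is attached to one processing node. With one unit of CPU, node $j$ consumes $\alpha_i^j$ units of flow from each predecessor $i$ and produces $\beta_k^j$ units for each successor $k$. Source $i$ supplies flow at rate at most $\lambda_i\le\infty$, and a unit of flow into sink $k$ is worth $w_k$. There are $R$ units of CPU. All these parameters are positive.

Let $\mathcal P$ be the set of processing nodes, $n=|\mathcal P|$, and let $E$ be the set of edges between them. For $e=(i,j)\in E$ put $g_e=\alpha_i^j/\beta_j^i$. Let $\bar x_j$ be the minimum of $R$ and the numbers $\lambda_i/\alpha_i^j$ over the sources $i$ that feed $j$. The allocation problem is

$$
\begin{aligned}
\text{(P)}\qquad \max\quad & V(x)=\sum_{j\in\mathcal P}V_j(x_j)\\
\text{s.t.}\quad&\sum_j x_j\le R,\qquad 0\le x_j\le\bar x_j\quad(j\in\mathcal P),\\
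&g_ex_j\le x_i\quad(e=(i,j)\in E).
\end{aligned}
$$

Liu et al. take the *linear returns* $V_j(x_j)=x_j\sum_kw_k\beta_k^j$, summed over the sinks fed by $j$. We allow any continuous, concave, nondecreasing functions $V_j$ on $[0,R]$ with $V_j(0)=0$, not all zero. Let $V^*$ be the optimal value. An allocation $x$ is *$(1-\varepsilon)$-optimal* if it is feasible and $V(x)\ge(1-\varepsilon)V^*$. Throughout, $0<\varepsilon\le1/2$.

Let $d_j$ be the largest number of nodes on a directed path of $(\mathcal P,E)$ ending at $j$. The *depth* is $h=\max_jd_j$. The *diameter* $D$ is that of $(\mathcal P,E)$ with directions ignored.

Communication follows the standard CONGEST model. In each synchronous round, every edge of $E$ carries $O(\log(n/\varepsilon))$ bits in each direction. Local computation is exact and is not charged. Node $j$ initially knows $R,\varepsilon,\bar x_j,V_j$ and the directions and factors $g_e$ of its own edges, and it must output $x_j$. One node is designated as the leader. We assume that $R$, the $g_e$, the $\bar x_j$ and the nonzero $V_j(R)$ lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. This is used only to fit the exponents of Sect. 4 into single messages.

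For vectors, $\circ$, $\wedge$ and $\vee$ denote the coordinatewise product, minimum and maximum.

## 3 Trees

In this section returns are linear. A *fork tree* is a graph in which one processing node, the root, is fed by the sources, and every other processing node has exactly one predecessor, itself a processing node. The reductions of the backward shrink algorithm are designed for these trees. They can nevertheless discard the wrong leaves.

**Example 1** Take a chain of $k$ nodes fed by an unlimited source. Let its last node feed $k+1$ leaves, each with its own sink. All $\alpha$ and $\beta$ equal 1. One sink has weight 3 and the others have weight 1.

Since $3/2>1$, case (i) of Theorem 3 of Liu et al. discards any leaf of weight 1 that is compared with the leaf of weight 3. Merging leaves of weight 1 beforehand does not change this. Their Algorithm 2 therefore obtains $3R/(k+1)$. Equal shares for all nodes give $(k+3)R/(2k+1)>R/2$, so the algorithm loses an unbounded factor.

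The reason is that the worth of a leaf depends on the cost of all its ancestors. The linear time bound can be restored by searching for one global CPU price.

**Proposition 1** *On a fork tree with linear returns, (P) can be solved exactly in $O(n)$ sequential arithmetic operations.*

*Proof* See Appendix A. □

The proof is standard prune-and-search (Megiddo 1983; Fernández-Baca and Slutzki 1997), and we claim no novelty for it. From now on the graph is arbitrary and the returns are concave.

## 4 Static problem in normalized form

Let $K$ be the least power of two with $K\ge128n/\varepsilon$, and put

$$L=\log_2K,\qquad p=\lceil144L^2h/\varepsilon\rceil,\qquad \nu=K^{-5},\qquad\omega=1+12L/p.$$

Then $K\ge256n$, $|E|\le n^2$ and $2\le p\le K^2$.

Let $\rho=1+1/K$. In topological order, define $u_j$ as the largest integer power of $\rho$ that exceeds neither $\bar x_j$ nor any $u_i/g_e$ with $e=(i,j)\in E$. Let $B$ be the least integer power of two with $B\ge\max_jV_j(u_j)$. Set

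$$a_j=\frac{u_j}R,\qquad \gamma_e=\frac{g_eu_j}{u_i},\qquad b_j(s)=\frac{V_j(u_js)}B,\qquad b(y)=\sum_jb_j(y_j).$$

Thus $a_j,\gamma_e\in(0,1]$, and $b_j$ maps $[0,1]$ into $[0,1]$. For $0<\kappa\le1$ define

$$Y(\kappa)=\{y\in[0,1]^{\mathcal P}:\ \kappa\gamma_ey_j\le y_i\text{ for all }e=(i,j)\in E\}.$$

This set is convex, is closed under $\wedge$, contains $\mathbf 0$ and $\mathbf 1$, and grows as $\kappa$ decreases. Let

$$b^*=\max\{b(y):y\in Y(1),\ a\cdot y\le1\}.$$

**Lemma 1** *We have $b^*\ge1/(2n)$ and $Bb^*\ge(1-\varepsilon/3)V^*$. If $y\in Y(\kappa)$ and $a\cdot y\le1$, then $x_j=\kappa^{d_j}u_jy_j$ is feasible for (P), and $V(x)\ge\kappa^hBb(y)$.*

*Proof* By concavity, $V_j(ts)\ge tV_j(s)$ for $0\le t\le1$. The point $\mathbf 1/n$ is feasible for the normalized problem, and $b(\mathbf 1)\ge1/2$. This gives the first bound.

If $x$ is feasible for (P), induction in topological order gives $x_j\le\rho^{d_j}u_j$. Hence $y_j=x_j/(\rho^hu_j)$ is feasible for the normalized problem. Its value satisfies $Bb(y)\ge\rho^{-h}V(x)\ge(1-\varepsilon/3)V(x)$.

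For the last claim, an edge $e=(i,j)$ has $d_j\ge d_i+1$. Therefore
$$g_ex_j=u_i\kappa^{d_j}\gamma_ey_j\le u_i\kappa^{d_i}y_i=x_i.$$
The other constraints and the value bound follow from $\kappa^hu\circ y\le x\le u\circ y$. □

The normalization takes $O(D+h)$ rounds. The leader builds a breadth-first tree and uses it to count the nodes. One downstream sweep computes $d_j$ and the integer $\log_\rho u_j$, which has $O(L)$ bits and is sent to all neighbors. The tree then collects and distributes $h$ and $\log_2B$.

## 5 The fixed price case

In this section we fix a CPU price $\mu\in[0,K]$ and consider the profit

$$W(y)=b(y)-\mu\,a\cdot y.$$

Any two values of $W$ on $[0,1]^{\mathcal P}$ differ by at most $n(K+1)\le K^2$. The algorithms of this section use no global communication.

### 5.1 A penalized problem on a box

Let $Q=[1/2,1]^{\mathcal P}$. Suppose that each node $v$ holds a convex function $f_v$ on $[0,1]$ that is $K$-Lipschitz on $[1/2,1]$. Suppose also that both ends of each edge $e=(i,j)$ know a number $q_e\in(0,1]$. For $r\in[0,1]^{\mathcal P}$ define

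$$
\begin{aligned}
\varphi_e(r)&=\ln\nu+p(q_er_j-r_i)+r_i^2+r_j^2,\\
\Pi(r)&=\nu\|r\|_2^2+\sum_e\exp\varphi_e(r),\\
H(r)&=\sum_vf_v(r_v)+\Pi(r).
\end{aligned}
$$

The function $H$ is strongly convex. Let $r^*$ be its minimizer on $Q$. The penalty $\Pi$ is nonnegative, and

$$\Pi(r)\le\nu(n+8|E|)\le K^{-3}\quad\text{if }q_er_j\le r_i\text{ for all }e=(i,j).\tag{1}$$

This applies to $r=\mathbf 1$. Hence $H(r^*)\le H(\mathbf 1)$ gives

$$\sum_e\exp\varphi_e(r^*)\le nK+K^{-3}\le K^2.\tag{2}$$

To find $r^*$ we keep a multiplier $F_e>0$ on every edge. Put $M_v(F)=\nu+\sum_{e\ni v}F_e$. For $e=(i,j)$, put $\ell_{ei}=-1$ and $\ell_{ej}=q_e$.

**Algorithm 1** (Local solver)

1. Set $r^0=\mathbf 1$ and $F^0=\mathbf 1$.
2. For $t=0,\dots,800pL-1$, do the following.
   - Define the edge response $\mathcal F(r)$ by
   $$\ln\mathcal F_e(r)=\frac{36\ln F_e^t+(r_i^t)^2+(r_j^t)^2-r_i^2-r_j^2+\varphi_e(r)/p}{36+1/p}.$$
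   - Define the node response $\mathcal R_v(F)$ as the minimizer on $[1/2,1]$ of $f_v/p+\chi_v$, where
   $$\chi_v(s)=(1+1/p)M_v(F)s^2+\Big(\sum_{e\ni v}\ell_{ev}F_e-2M_v(F^t)r_v^t\Big)s.$$
   - Starting from $r=r^t$, apply $r\leftarrow\mathcal R(\mathcal F(r))$ a total of $24L$ times. After each application, round every coordinate down to a multiple of $K^{-24}$.
   - Set $r^{t+1}=r$ and $F^{t+1}=\mathcal F(r)$.
3. Return the last $r$.

**Remark 1** The only messages are the rounded numbers $r_v$, which have $O(L)$ bits. Both ends of an edge compute its multiplier from them. Each application of $\mathcal R\circ\mathcal F$ takes one round, so the algorithm takes $O(pL^2)$ rounds.

**Lemma 2** *Algorithm 1 returns $r\in Q$ with $\|r-r^*\|_\infty\le K^{-6}$.*

*Proof* See Appendix B. □

### 5.2 Shrinking the box

We start with every node at its upper bound. In each stage, a node may give up at most half of its current allocation.

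**Algorithm 2** (Response to the price $\mu$)

1. Set $y^0=\mathbf 1$, and write $\kappa_s=\omega^{-s}$.
2. For $s=0,\dots,4L-1$, run Algorithm 1 with
$$q_e=\kappa_s\gamma_e\,y_j^s/y_i^s,\qquad f_v(r_v)=\mu a_vy_v^sr_v-b_v(y_v^sr_v).$$
With its output $r$, set $y^{s+1}=y^s\circ r$.
3. Return $y(\mu)=y^{4L}$.

The function $r_v\mapsto b_v(y_v^sr_v)$ is concave and nondecreasing with values in $[0,1]$. Its slopes on $[1/2,1]$ therefore lie in $[0,2]$, and $f_v$ is $K$-Lipschitz there. Part (i) of the next lemma shows by induction that $q_e\le1$ in every stage. Part (ii) shows that the irreversible decrease from $y^s$ to $y^{s+1}$ is safe.

**Lemma 3** *Suppose that $y^s\in Y(\kappa_s)$. Let $z\in Y(\kappa_s)$ satisfy $z\le y^s$. Then:*

(i) *$y^{s+1}\in Y(\kappa_{s+1})$;*

(ii) *$W(z\wedge y^{s+1})\ge W(z)-2K^{-3}$;*

(iii) *if also $z\ge y^s/2$, then $W(y^{s+1})\ge W(z)-2K^{-3}$.*

*Proof* By (2), $p(q_er_j^*-r_i^*)\le7\ln K\le5L$. By Lemma 2 and $r_i\ge1/2$,
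$$q_er_j-r_i\le5L/p+2K^{-6}\le6L/p\le(\omega-1)r_i.$$
Thus $q_er_j\le\omega r_i$, which is (i).

Write $z=y^s\circ\sigma$ with $\sigma\in[0,1]^{\mathcal P}$, and put $y^*=y^s\circ r^*$. In this stage, $H(r')=-W(y^s\circ r')+\Pi(r')$ for every $r'$. Since $z\in Y(\kappa_s)$, inequality (1) gives $H(\sigma)\le-W(z)+K^{-3}$.

Because $p\ge2$, the term $\exp\varphi_e$ is the product of a positive decreasing function of $r_i$ and a positive increasing function of $r_j$ on $[0,1]$. Such a product is submodular. Every other term of $H$ depends on one coordinate. Hence
$$H(\sigma\wedge r^*)+H(\sigma\vee r^*)\le H(\sigma)+H(r^*).$$
The point $\sigma\vee r^*$ lies in $Q$ even when $\sigma$ does not, so $H(\sigma\vee r^*)\ge H(r^*)$. It follows that
$$-W(z\wedge y^*)\le H(\sigma\wedge r^*)\le H(\sigma)\le-W(z)+K^{-3}.$$
If $z\ge y^s/2$, then $\sigma\in Q$, and
$$-W(y^*)\le H(r^*)\le H(\sigma)\le-W(z)+K^{-3}.$$

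It remains to replace $y^*$ by $y^{s+1}$. This multiplies each coordinate of $y^*$, and of $z\wedge y^*$, by a factor $\tau$ with $|\tau-1|\le2K^{-6}$. By concavity and monotonicity, $b_v$ then changes by at most $|\tau-1|$. Hence $W$ changes by at most $2K^{-6}n(K+1)\le K^{-3}$. This proves (ii) and (iii). □

**Lemma 4** *Let $\kappa=\omega^{-4L}$. Algorithm 2 takes $O(pL^3)$ rounds and returns $y(\mu)\in Y(\kappa)$ with*

$$W(y(\mu))\ge W(z)-2K^{-2}\quad\text{for all }z\in Y(1).\tag{3}$$

*Proof* Membership follows from Lemma 3(i), and the round bound from Remark 1. Fix $z\in Y(1)$, and define $z^0=z$ and $z^{s+1}=z^s\wedge y^{s+1}$. By induction and Lemma 3(ii),
$$z^s\in Y(\kappa_s),\qquad z^s\le y^s,\qquad W(z^s)\ge W(z)-2sK^{-3}.$$

The midpoint $(y^s+z^s)/2$ belongs to $Y(\kappa_s)$ and lies between $y^s/2$ and $y^s$. Apply Lemma 3(iii) to it and use the concavity of $W$. The gap $\eta_s=W(z)-W(y^s)$ then satisfies
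$$\eta_{s+1}\le\eta_s/2+(s+2)K^{-3}.$$
Since $\eta_0\le K^2$, we obtain $\eta_{4L}\le K^{-2}+(8L+2)K^{-3}\le2K^{-2}$. □

## 6 Distributed solution for general graphs

The leader now adjusts the price until demand meets the CPU supply. At price zero we define $y(0)=\mathbf 1$, which satisfies (3). Let $A(\mu)$ be the sum of the numbers $a_jy_j(\mu)$, each rounded up to a multiple of $K^{-4}$. This sum can be collected on the breadth-first tree in $O(D)$ rounds, and

$$a\cdot y(\mu)\le A(\mu)\le a\cdot y(\mu)+K^{-3}.\tag{4}$$

**Algorithm 3** (General graphs)

1. Normalize as in Sect. 4. If $A(0)\le1$, set $\bar y=\mathbf 1$ and go to step 5.
2. Set $\mu^-=0$ and $\mu^+=K$. Compute $y(K)$ and $A(K)$.
3. Repeat $4L$ times. The leader announces $\mu=(\mu^-+\mu^+)/2$, the nodes run Algorithm 2, and the leader collects $A(\mu)$. If $A(\mu)>1$, set $\mu^-=\mu$; otherwise set $\mu^+=\mu$.
4. The leader announces $\mu^\pm$ and $A(\mu^\pm)$. Take $\theta\in[0,1]$ with $\theta A(\mu^-)+(1-\theta)A(\mu^+)=1$, and set $\bar y=\theta y(\mu^-)+(1-\theta)y(\mu^+)$.
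5. Node $j$ outputs $x_j=\kappa^{d_j}u_j\bar y_j$, where $\kappa=\omega^{-4L}$.

**Theorem 1** *In the model of Sect. 2, for every stream processing graph and every $0<\varepsilon\le1/2$, Algorithm 3 deterministically computes a $(1-\varepsilon)$-optimal allocation in*

$$O\Big(D\log\frac n\varepsilon+\frac h\varepsilon\log^6\frac n\varepsilon\Big)$$

*rounds.*

*Proof* We first show that

$$\bar y\in Y(\kappa),\qquad a\cdot\bar y\le1,\qquad b(\bar y)\ge(1-\varepsilon/3)b^*.\tag{5}$$

This is clear if $A(0)\le1$, so assume $A(0)>1$. Taking $z=\mathbf 0$ in (3) gives $a\cdot y(K)\le(n+2K^{-2})/K$, and hence $A(K)\le1$. The bisection therefore maintains $A(\mu^-)>1\ge A(\mu^+)$, whether or not $A$ is monotone. It ends with $\mu^+-\mu^-=K^{-3}$. Thus $\theta$ exists and $\bar y\in Y(\kappa)$. By (4), $1-K^{-3}\le a\cdot\bar y\le1$.

Apply (3) with $z$ optimal for the normalized problem. For $\mu\in\{\mu^-,\mu^+\}$ this gives

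$$
\begin{aligned}
b(y(\mu))&\ge b^*+\mu\,(a\cdot y(\mu)-1)-2K^{-2}\\
&\ge b^*+\mu^-(a\cdot y(\mu)-1)-K^{-3}-2K^{-2}.
\end{aligned}
$$

Average the two inequalities with weights $\theta$ and $1-\theta$. By concavity and $\mu^-\le K$, we get $b(\bar y)\ge b^*-4K^{-2}$. Since $b^*\ge1/(2n)$, this proves (5).

Next, $\kappa^h\ge\exp(-48L^2h/p)\ge1-\varepsilon/3$. By Lemma 1, $x$ is feasible and
$$V(x)\ge(1-\varepsilon/3)^3V^*\ge(1-\varepsilon)V^*.$$

There are $O(L)$ prices, each of $O(L)$ bits, and each costs $O(D+pL^3)$ rounds. With the normalization, the total is $O(DL+hL^6/\varepsilon)$. □

**Remark 2** With linear returns, the node response is a quotient clipped to $[1/2,1]$. Each round of Algorithm 1 then costs $O(1)$ arithmetic operations and exponentials per edge. The total work is $\tilde O((n+|E|)h/\varepsilon)$.

## 7 Lower bounds

We now show that neither term in Theorem 1 can be reduced by more than a polylogarithmic factor, the second within the range stated below. Part (ii) uses the network and simulation method of Das Sarma et al. (2012). Its lanes extend the chain example of Su and Vu (2019), with expansion factors supplying the extra factor $h$.

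We use the set disjointness bound of Kalyanasundaram and Schnitger (1992). Two parties holding $X,X'\in\{0,1\}^\Gamma$ must exchange $\Omega(\Gamma)$ bits to decide with probability $2/3$ whether $X_t=X'_t=1$ for some $t$, even with shared randomness.

**Theorem 2** *Consider mechanisms in the model of Sect. 2, possibly randomized, that output a $(1-\varepsilon)$-optimal allocation with probability at least $2/3$. The following hold even for linear returns, unlimited sources and a topology known to all nodes.*

(i) *If $\varepsilon\le1/4$ and $D\ge2$ is even, there is a graph of depth 2 and diameter $D$ on which $D$ rounds are necessary.*

(ii) *If $h\ge4$, $\varepsilon\le1/50$ and $h/\varepsilon\le\sqrt n/\log n$, there is a graph with $\Theta(n)$ nodes, depth at most $h$ and diameter $O(\log n)$ on which $\Omega(h/\varepsilon)$ rounds are necessary.*

*Proof* Let $R=1$, and call the return of a node per unit of CPU its *yield*. Attach an unlimited source to each node without a predecessor, and a sink to each node with positive yield.

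(i) Take a path of $D$ edges with alternating directions, such that neither end has a processing predecessor. Let all $g_e=1$. The left end has yield 1, the inner nodes have yield $1/4$, and the right end has yield $1/4$ or 4. A $3/4$-optimal allocation gives the left end at least $2/3$ in the first case and at most $1/3$ in the second. After fewer than $D$ rounds, its output has the same distribution in both cases.

(ii) *The graph.* Put $d=h-3$, $k=\lfloor1/(50\varepsilon)\rfloor$, $N=2dk$ and $\Gamma=\lceil n/N\rceil$. Then $N=\Theta(h/\varepsilon)$ and $\Gamma\ge N\log^2n$.

Take $\Gamma$ disjoint paths, called *lanes*, each with one node in each of the columns $0,\dots,N$. A lane node is a *peak* if its column is an even multiple of $d$, and a *valley* if its column is an odd multiple of $d$. Direct the lane edges from peaks toward valleys. Lane edges leaving a peak have $g_e=d$. All other edges, including those added next, have $g_e=1$.

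Add one *hub* per column, with an edge into it from every lane node of that column. Join the hubs by a balanced binary search tree on the column numbers, directing its edges from even levels to odd levels. The depth is at most $d+3=h$ and the diameter is $O(\log n)$. Only $O(\log n)$ tree edges cross the gap between two consecutive columns, because all of them lie on the search path for that gap.

Valleys have yield $3d-1$ and hubs have yield $1/2$. The left and right ends of lane $t$ have yields $(1+X_t)/4$ and $(1+X_t')/4$. All other yields are zero.

*The gap in value.* Put $z_v=x_v/d$ at peaks and $z_v=x_v$ elsewhere. The lane constraints become $z_j\le z_i$. Per unit of $z$, a peak costs $d$ and every other node costs 1.

If $X_t=X'_t=1$, then lane $t$ has cost and return both equal to $k(3d-1)+d$. Giving it all the CPU, with $z$ constant along it, shows that $V^*\ge1$.

Suppose that there is no such $t$. On a lane, any feasible $z$ is a nonnegative combination of the indicators of the components of its upper level sets. Each component is an interval closed under predecessors. If it has $c$ valleys, it therefore has $c+1$ peaks. Its cost is at least $c(3d-1)+d$, and its return is at most $c(3d-1)+3d/4$. As $c\le k$, the ratio of return to cost is at most $1-1/(16k)\le1-3\varepsilon$. The hubs also have yield below $1-3\varepsilon$. Hence $V^*\le1-3\varepsilon$.

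*The simulation.* Suppose that a mechanism finishes within $T$ rounds, where $1\le T<N/2$. Alice holds $X$ and Bob holds $X'$. After $t$ rounds, Alice maintains the states of all nodes in columns below $N-t$, and Bob those in columns above $t$. They can do so for $t=0$.

To advance one round, Alice needs the messages from columns at least $N-t$ to columns below $N-t-1$. These use only $O(\log n)$ tree edges. Bob knows their senders' states because $N-t>t$. The same holds with the roles exchanged, so one round costs $O(\log^2n)$ bits.

At the end, Bob sends the total return of the columns above $N/2$, capped at 2 and rounded down to a multiple of $\varepsilon$. Alice adds the return of the other columns. If the mechanism succeeds, the sum exceeds $1-2\varepsilon$ exactly when $X_t=X'_t=1$ for some $t$. Thus $T\log^2n=\Omega(\Gamma)$, and $T=\Omega(N)$. □

Taking $h=4$ and $\varepsilon=4\log n/\sqrt n$ gives the following.

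**Corollary 1** *With messages of $O(\log n)$ bits, computing an optimal allocation requires $\Omega(\sqrt n/\log n)$ rounds, even on graphs of depth at most 4 and diameter $O(\log n)$.*

## 8 Concluding remarks

For one shared CPU pool, a $(1-\varepsilon)$-optimal allocation on any connected acyclic stream processing graph can be found in $\tilde O(D+h/\varepsilon)$ synchronous rounds. Only $O(\log(n/\varepsilon))$ network-wide aggregations are needed. In the range of Theorem 2, both terms are optimal up to logarithmic factors.

The constants and logarithmic factors are large, and we have not tested the mechanism experimentally. The analysis assumes that the parameters stay fixed during a run. It also uses a single price, so it does not cover separate capacities on many servers.

## Appendix A: Proof for Proposition 1

The notation here is local to this appendix. Put $a_j=1$ at the root and $a_j=a_i/g_e$ along each edge $e=(i,j)$. Substitute $x_j=a_jz_j$, and let $u$ be the bound $\bar x$ of the root. The problem becomes $\max\{c\cdot z:z\in Z,\ a\cdot z\le R\}$. Here $c\ge0$, and $Z$ consists of the vectors in $[0,u]^{\mathcal P}$ that are nonincreasing along the edges.

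If $u\sum_ja_j\le R$, then $u\mathbf 1$ is optimal. Otherwise some optimum uses all the CPU. The convex piecewise linear function
$$\Phi(\mu)=\mu R+\max_{z\in Z}(c-\mu a)\cdot z$$
then tends to $+\infty$ as $\mu\to\pm\infty$.

For a given $\mu$, compute from the leaves upward $\pi_j=c_j-\mu a_j+\sum_k\max(0,\pi_k)$, summed over the children $k$ of $j$. The largest maximizer equals $u$ at the nodes whose whole root path has $\pi\ge0$, and is zero elsewhere. The smallest maximizer is obtained in the same way with $\pi>0$. These two vectors give the one-sided derivatives of $\Phi$. So a linear-time *test* either recognizes $\mu$ as a minimizer of $\Phi$ or tells on which side all minimizers lie. At a minimizer, some convex combination of the two vectors has $a\cdot z=R$ and is optimal. It therefore suffices to find a minimizer.

We maintain an open interval $I$ containing all minimizers, and a tree that defines the same $\Phi$ on $I$. Initially $I=\mathbb R$. If the tree has $k\ge2$ nodes, at least $(k-1)/2$ non-root nodes have at most one child. Find the median of their ratios $c_j/a_j$. If it lies in $I$, test it, and either stop or shrink $I$. For at least half of these nodes, $c_j-\mu a_j$ now has a fixed sign on $I$. Among those, select the larger of the two classes given by the parity of the depth.

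The selected nodes are pairwise nonadjacent. In any maximizer, a selected node with positive coefficient takes the value of its parent. One with negative coefficient takes the value of its child, or zero if it is a leaf. Merge or delete the nodes accordingly, adding the $a$ and $c$ values on merging. This preserves $\Phi$ on $I$ and removes at least $(k-1)/8$ nodes in $O(k)$ operations, so the total is $O(n)$. When only the root remains, its ratio $c/a$ is the only possible breakpoint of $\Phi$ in $I$, and hence is a minimizer. □

## Appendix B: Proof for Lemma 2

We show that Algorithm 1 is an approximate proximal point method that converges linearly. Write $f(r)=\sum_vf_v(r_v)$. For $\zeta=(r,F)\in Q\times(0,\infty)^E$, define a potential $\psi$ and a vector field $U$ by

$$
\begin{aligned}
\psi(\zeta)&=\sum_vM_v(F)r_v^2+36\sum_eF_e(\ln F_e-1),\\
U_v(\zeta)&=2M_v(F)r_v+p\sum_{e\ni v}\ell_{ev}F_e,\qquad U_e(\zeta)=\ln F_e-\varphi_e(r).
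\end{aligned}
$$

Let $F_e^*=\exp\varphi_e(r^*)$ and $\zeta^*=(r^*,F^*)$. Then $U_e(\zeta^*)=0$ and $U_v(\zeta^*)=\partial_v\Pi(r^*)$. The optimality of $r^*$ gives, for all $\zeta$,

$$f(r)-f(r^*)+\langle U(\zeta^*),\zeta-\zeta^*\rangle\ge0.\tag{6}$$

We measure progress by the Bregman divergence
$$\Delta(\zeta)=\psi(\zeta^*)-\psi(\zeta)-\langle\nabla\psi(\zeta),\zeta^*-\zeta\rangle.$$

*Step 1: curvature.* For a direction $(\dot r,\dot F)$, put $S_1=\sum_vM_v(F)\dot r_v^2$ and $S_2=\sum_e\dot F_e^2/F_e$. The second derivative of $\psi$ in this direction is
$$2S_1+36S_2+4\sum_{e=(i,j)}\dot F_e(r_i\dot r_i+r_j\dot r_j).$$
Since $4|\dot F_e\dot r_v|\le4\dot F_e^2/F_e+F_e\dot r_v^2$, it lies between $S_1+28S_2$ and $3S_1+44S_2$.

By the lower bound, $\psi-\frac\nu2\|r\|_2^2-28\sum_eF_e\ln F_e$ is convex. Hence
$$\Delta(\zeta)\ge\frac\nu2\|r-r^*\|_2^2+28\sum_e\Big(F_e^*\ln\frac{F_e^*}{F_e}-F_e^*+F_e\Big).$$
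Each summand is nonnegative. It is also at least $F_e/2-F_e^*$, by $\ln s\ge1-1/s$ with $s=2F_e^*/F_e$. Together with (2), this gives

$$\|r-r^*\|_2^2\le2\Delta(\zeta)/\nu,\qquad\sum_vM_v(F)\le1+4K^2+2\Delta(\zeta).\tag{7}$$

The off-diagonal blocks of the Jacobian of $U$ cancel in its quadratic form, because
$$\partial U_v/\partial F_e=2r_v+p\ell_{ev}=-\partial U_e/\partial r_v\qquad(v\in e).$$
That form is therefore $2S_1+S_2$, which is at least $1/44$ of the second derivative of $\psi$. Integrating along the segment from $\zeta^*$ to $\zeta$ gives
$$\langle U(\zeta)-U(\zeta^*),\zeta-\zeta^*\rangle\ge\tfrac1{44}\langle\nabla\psi(\zeta)-\nabla\psi(\zeta^*),\zeta-\zeta^*\rangle\ge\tfrac1{44}\Delta(\zeta).$$
Adding (6), we obtain

$$f(r)-f(r^*)+\langle U(\zeta),\zeta-\zeta^*\rangle\ge\Delta(\zeta)/44.\tag{8}$$

*Step 2: the inner iteration contracts.* Up to a constant, the numerator of $\ln\mathcal F_e(r)$ is $q_er_j-r_i-(1-1/p)(r_i^2+r_j^2)$. So $\ln\mathcal F$ is $\frac16$-Lipschitz on $Q$ in the maximum norm.

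Suppose that $\|\ln F-\ln F'\|_\infty\le\tau\le1$. Then $|F_e-F'_e|\le2\tau F_e$. The derivatives of the two corresponding functions $\chi_v$ differ on $[1/2,1]$ by at most $2\tau M_v(F)\,(2(1+1/p)+1)$. The objective defining $\mathcal R_v(F)$ is strongly convex with modulus $2(1+1/p)M_v(F)$. Dividing gives $|\mathcal R_v(F)-\mathcal R_v(F')|\le3\tau$.

Thus $\mathcal R\circ\mathcal F$ is a $\frac12$-contraction of $Q$. Put $\xi=K^{-24}$. After $24L$ rounded applications, the distance to its fixed point is at most $3\xi$. Consequently

$$\|\mathcal R(F^{t+1})-r^{t+1}\|_\infty\le5\xi.\tag{9}$$

*Step 3: one outer step.* Write $\zeta^t=(r^t,F^t)$, $\Delta_t=\Delta(\zeta^t)$ and $\zeta=(r,F)=\zeta^{t+1}$. Consider the vector
$$J=U(\zeta)/p+\nabla\psi(\zeta)-\nabla\psi(\zeta^t).$$
Its edge coordinates vanish, by the definition of $\mathcal F$. Its node coordinates are $J_v=\chi_v'(r_v)$, where $\chi_v$ is formed with $F=F^{t+1}$.

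By optimality, the function
$$s\mapsto\frac{f_v(s)-f_v(r_v^*)}p+\chi_v'(s)(s-r_v^*)$$
is nonpositive at $s=\mathcal R_v(F)$. Its Lipschitz constant on $[1/2,1]$ is at most $K+6M_v(F)+2M_v(F^t)$. By (7), these constants sum to at most $40(K^2+\Delta_t+\Delta_{t+1})$. Evaluating at $s=r_v$, summing over $v$ and using (9), we get

$$\frac{f(r)-f(r^*)}p+\langle J,\zeta-\zeta^*\rangle\le200\xi\,(K^2+\Delta_t+\Delta_{t+1}).\tag{10}$$

The three-point identity for Bregman divergences and the convexity of $\psi$ give
$$\langle\nabla\psi(\zeta)-\nabla\psi(\zeta^t),\zeta-\zeta^*\rangle\ge\Delta_{t+1}-\Delta_t.$$
Substituting this and (8) into (10) yields
$$\Big(1+\frac1{44p}\Big)\Delta_{t+1}\le\Delta_t+200\xi\,(K^2+\Delta_t+\Delta_{t+1}).$$
Since $200\xi\le1/(1000p)$, it follows that

$$\Delta_{t+1}\le\Big(1-\frac1{50p}\Big)\Delta_t+200\xi K^2.\tag{11}$$

*Step 4: conclusion.* Direct substitution of $\zeta^0=(\mathbf 1,\mathbf 1)$, followed by (2), gives
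$$\Delta_0\le\psi(\zeta^*)+38|E|\le1+2K^2+72K^2\ln K+38|E|\le K^4.$$
After $T=800pL$ steps, (11) and $p\le K^2$ give
$$\Delta_T\le\exp(-16L)K^4+10^4p\,\xi K^2\le K^{-19}+K^{-18}\le K^{-17}/2.$$
By (7), $\|r^T-r^*\|_2^2\le K^{-12}$. □
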